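# How Many Redundant Regressors Can a Local Regression Distribution Estimator Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local regression estimators of a density become more precise when redundant regressors are added and then removed by optimal minimum distance. In the existing theory an extra regressor never hurts. This paper lets the degree $k$ of the polynomial regression diverge at any rate up to the local sample size $N$. First, whenever $k=o(N)$, the estimator attains the variance bound but acquires an explicit bias. To first order, the bias is the effect of deleting $k$ observations distributed by the arcsine law. Within this range, conventional inference is valid if and only if $k=o(\sqrt N)$. Second, the fitted density is inconsistent when $k$ is proportional to $N$, and it converges to one half of the true density when $k/N\to1$. Third, two suitably chosen regressors attain the bound without this bias, even at an unknown boundary. The main tool is a trace formula for polynomial projections that needs neither exogeneity nor a well-conditioned Gram matrix.

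## 1 Introduction

A density can be estimated by regressing the empirical distribution function on a local polynomial and reading off the slope (Cattaneo, Jansson and Ma, 2020). The method adapts to an unknown boundary, but it is inefficient. Cattaneo, Jansson and Ma (2024, henceforth CJM) improve it by adding regressors whose coefficients are treated as zero, such as higher powers, and imposing those zeros by optimal minimum distance. For a fixed basis, each addition weakly lowers the asymptotic variance. This suggests adding as many as the data allow. We ask what happens if one does.

We obtain two main results. Let $k$ be the degree of the long regression and $N$ the number of spacings in the smoothing window. Theorem 1 gives a distributional approximation on the whole range $k\to\infty$, $k/N\to0$. The variance equals the CJM bound and the usual standard error is consistent. However, there is a bias proportional to $k/(nh)$, where $n$ is the sample size and $h$ the bandwidth. Its constant depends on neither the kernel nor the density.

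Theorem 2 shows that this range cannot be enlarged. In particular, the estimator that uses every available regressor, and so looks best under fixed-basis theory, estimates half the density. As a by-product, Theorem 3 gives a remedy that uses only two redundant regressors.

Bias from estimated weights and many moments is well documented (Nagar, 1959; Bekker, 1994; Altonji and Segal, 1996; Newey and Smith, 2004). The closest analogue of our finding concerns histograms. Fitting them by Neyman's modified chi-square loses about one count per bin (Baker and Cousins, 1984; Jading and Riisager, 1996; Mighell, 1999). Efficiency with a growing number of moments is studied by Donald, Imbens and Newey (2003), whose conditions for power series require $k^3/N\to0$. Alvarez, Chiann and Morettin (2022) study it for L-moments, which weight order statistics by functions of their ranks.

Two obstacles separate our problem from that literature. The estimator turns out to be two-stage least squares on spacings, with instruments built from the very errors being projected. The bias therefore cannot be computed by conditioning on the instruments. In addition, polynomial least squares on uniform random points is stable only up to about $k=\sqrt N$, and is exponentially ill-conditioned at larger powers of $N$ (Cohen, Davenport and Leviatan, 2013; Xu and Zhang, 2024). Arguments based on the Gram matrix thus stop where the bias starts to matter. Theorem 4 removes both obstacles. We know of no earlier analysis of the CJM estimator with a growing basis.

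Section 2 defines the estimator and derives its finite-sample form. Section 3 states the large sample results, and Section 4 concludes. The appendix contains the projection theorem and all proofs.

## 2 Setup

Let $x_1,\dots,x_n$ be a random sample with density $f$ and empirical distribution function $\hat F$. Fix an evaluation point $\mathsf x$, a kernel $K$ and an order $p\ge1$. Let $u_0<\dots<u_N$ be the values of $(x_i-\mathsf x)/h$ that fall in $[-1,1]$. Write $P(u)=(u,u^2/2,\dots,u^p/p!)'$, with derivative $\dot P$. The target is
$$\beta=\big(f(\mathsf x),\,hf^{(1)}(\mathsf x),\dots,h^{p-1}f^{(p-1)}(\mathsf x)\big)'.$$

Let $R(u)=(1,hP(u)',Q(u)')'$, where $Q$ collects the redundant regressors. Except in Section 3.4,
$$Q(u)=(u^{p+1},\dots,u^k)',\qquad p<k\le N.$$
Regress $\hat F(x_i)$ on $R_i=R((x_i-\mathsf x)/h)$ with weights $W_i=K((x_i-\mathsf x)/h)/h$, and call the coefficient vector $\hat\theta$. CJM estimate its variance by $\hat\Omega=\hat\Gamma^{-1}\hat\Sigma\hat\Gamma^{-1}$, where
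$$\hat\Gamma=\frac1n\sum_iW_iR_iR_i',\qquad\hat\Sigma=\frac1{n^2}\sum_i\hat\psi_i\hat\psi_i',\qquad\hat\psi_i=\frac1n\sum_jW_jR_j\big(\mathbb 1(x_i\le x_j)-\hat F(x_j)\big).$$
Their minimum distance estimator and its variance estimator are
$$\hat\beta=\hat\theta_P-\hat\Omega_{PQ}\hat\Omega_{QQ}^{-1}\hat\theta_Q,\qquad\hat V=\hat\Omega_{PP}-\hat\Omega_{PQ}\hat\Omega_{QQ}^{-1}\hat\Omega_{QP}.$$
The density estimator is $\hat f(\mathsf x)=e_0'\hat\beta$, where $e_0$ is the first unit vector.

Let $\iota\in\mathbb R^N$ be the vector of ones, and let $X$ have rows $X_i'=nh\,(P(u_i)-P(u_{i-1}))'$. With the convention $G_0=G_{N+1}=0$, let $\Pi$ be the orthogonal projection onto
$$\mathcal G=\big\{G\in\mathbb R^N:\ \text{for some }c,\ \ G_{j+1}-G_j=K(u_j)R(u_j)'c\ \text{ for all }0\le j\le N\big\}.$$

**Lemma 1 (Spacings Representation).** *Suppose $\hat\Gamma$ is invertible, and let $J=\min_b\|\Pi(\iota-Xb)\|^2$. For any choice of $Q$,*
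$$\hat\beta=\frac{(X'\Pi X)^{-1}X'\Pi\iota}{1-J/n},\qquad\Big(1-\frac Nn\Big)(X'\Pi X)^{-1}\le\hat V\le(X'\Pi X)^{-1}.$$

Up to a factor that will be negligible, $\hat\beta$ is the two-stage least squares regression of a constant on spacings, with instrument space $\mathcal G$.

## 3 Pointwise Distribution Theory

### 3.1 Assumptions

**Assumption 1.**

(i) The support $\mathcal X$ is an interval containing $\mathsf x$, and $f(\mathsf x)>0$. Near $\mathsf x$, $f$ is $p$ times continuously differentiable on $\mathcal X$.

(ii) $K$ vanishes outside $[-1,1]$. On $[-1,1]$ it is continuous, and $K(u)\ge c(1-u^2)^\alpha$ for some $c>0$ and $\alpha\ge1$.

(iii) $h\to0$ and $nh\to\infty$.

Part (i) allows $\mathsf x$ to be a boundary point. Part (ii) covers the uniform, triangular and Epanechnikov kernels. The degree $k$ may be a function of $n$ and $N$, in which case limits involving it are in probability.

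For small $h$, the set $\mathcal U=[-1,1]\cap(\mathcal X-\mathsf x)/h$ is $[-1,1]$, $[0,1]$ or $[-1,0]$. Let $\mu$ be the arcsine distribution on $\mathcal U$, and define
$$M=\int_{\mathcal U}\dot P(u)\dot P(u)'\,du,\qquad\mathsf b=M^{-1}\int_{\mathcal U}\dot P(u)\,d\mu(u).$$
The diagonal of $f(\mathsf x)M^{-1}$ is the variance bound of CJM.

### 3.2 Asymptotic Normality

To see what to expect, take $p=1$. Then $f(\mathsf x)X\approx\iota+\epsilon$, where the $\epsilon_i$ are independent centered standard exponentials. Because $\iota$ nearly belongs to $\mathcal G$, Lemma 1 suggests
$$\frac{\hat f(\mathsf x)}{f(\mathsf x)}\approx\frac1{1+\epsilon'\Pi\epsilon/N}.$$
If $\Pi$ were independent of $\epsilon$, the quadratic form would be close to $\operatorname{tr}\Pi=k$. In fact $\Pi$ is determined by the spacings, and a projection of rank one that depends on $\epsilon$ can make the form as large as $N$. The main work is to show that the trace still gives the right answer.

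**Theorem 1 (Many Redundant Regressors).** *Suppose Assumption 1 holds, $k\to\infty$ and $k/N\to0$. Then $nh\hat V\to_{\mathbb P}f(\mathsf x)M^{-1}$, and*
$$\hat\beta-\beta=\frac{\zeta_n}{\sqrt{nh}}-\frac k{nh}\big(\mathsf b+o_{\mathbb P}(1)\big)+O_{\mathbb P}(h^p),\qquad\zeta_n\rightsquigarrow\mathcal N\big(0,f(\mathsf x)M^{-1}\big).$$
*Moreover, $e_0'\mathsf b>0$ for every $p$, at interior and at boundary points.*

When $\mathcal U$ is known, $M^{-1}\sum_j\dot P(u_j)/(nh)$ attains the bound, as CJM observe. The bias in Theorem 1 is what that estimator would suffer if $k$ observations were deleted at the Chebyshev nodes of the window. The first few values of $e_0'\mathsf b$ are as follows.

| | $p=1,2$ | $p=3,4$ |
|---|---|---|
| Interior | $1/2$ | $3/16$ |
| Boundary | $1$ | $9/4$ |

Suppose in addition that $nh^{2p+1}\to0$, so that the smoothing bias is negligible. If $k/\sqrt{nh}\to\bar k<\infty$, then
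$$\frac{\hat f(\mathsf x)-f(\mathsf x)}{\sqrt{e_0'\hat Ve_0}}\rightsquigarrow\mathcal N\left(-\frac{\bar k\,e_0'\mathsf b}{\sqrt{f(\mathsf x)e_0'M^{-1}e_0}},\ 1\right).$$
If $k/\sqrt{nh}\to\infty$, the statistic diverges to $-\infty$. In the range of Theorem 1, the usual confidence interval is therefore valid if and only if $k^2/N\to0$. For $p=1$ the shift is $-k/\sqrt N$. At $k=\sqrt N$, a nominal 95% interval has limiting coverage of 83%.

### 3.3 Inconsistency

Let $\bar f=|\mathcal U|^{-1}\int_{\mathcal U}\dot P(u)'\hat\beta\,du$ be the average of the fitted density over the window. It equals $\hat f(\mathsf x)$ when $p=1$, and also when $p=2$ and $\mathsf x$ is interior.

**Theorem 2 (Too Many Redundant Regressors).** *Suppose Assumption 1 holds and $k/N\to\gamma\in(0,1]$.*

*(i) The vector $\hat\beta-\beta$ does not converge to zero in probability. More precisely,*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathbb P\big[\bar f\le(1-\varepsilon)f(\mathsf x)\big]=1.$$

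*(ii) If $\gamma=1$, then $\hat\beta-\beta/2\to_{\mathbb P}0$. In particular, $\hat f(\mathsf x)\to_{\mathbb P}f(\mathsf x)/2$ for every $p$.*

The factor arises because a standard exponential variable has mean one and second moment two. Together, Theorems 1 and 2 show that, for $k\to\infty$, the vector $\hat\beta$ is consistent exactly when $k=o(N)$.

### 3.4 Efficiency

The representation also locates the original inefficiency. Members of $\mathcal G$ are tied to zero at both ends of the window, while the ideal instruments $\dot P(u_i)$ are not. High powers are useful because they loosen these two ties, and two indicators remove them directly. This parallels generalized least squares on uniform order statistics, which uses only the extremes (Lloyd, 1952).

**Theorem 3 (Two Redundant Regressors Suffice).** *Suppose Assumption 1 holds, $K$ is uniform, and $Q(u)=(\mathbb 1(u=u_0),\mathbb 1(u=u_N))'$. Then $nh\hat V\to_{\mathbb P}f(\mathsf x)M^{-1}$. If also $nh^{2p+1}\to0$, then*
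$$\sqrt{nh}\,(\hat\beta-\beta)\rightsquigarrow\mathcal N\big(0,f(\mathsf x)M^{-1}\big).$$

CJM approach the bound with a monomial whose exponent diverges after $n$ does. They verify this at interior points for $p\le10$. Theorem 3 holds for all $p$, has no exponent to choose, and needs no knowledge of the boundary. At a boundary point the variance constant is $e_0'M^{-1}e_0=p^2$. For $p=2$ and $p=3$ this gives $4$ and $9$, against $5.49$ and $14.29$ for the uniform kernel without redundant regressors (Imai and Okamoto, 2023). This compares variances at a common bandwidth, not mean squared errors.

## 4 Conclusion

Each redundant polynomial regressor costs the minimum distance estimator one observation. The cost invalidates inference at $k\asymp\sqrt N$, destroys consistency at $k\asymp N$, and halves the estimate when $k/N\to1$. Indicators of the two extreme observations deliver the full variance gain without it. We have not identified the probability limit when $k/N\to\gamma\in(0,1)$, nor a rate for the $o_{\mathbb P}(1)$ term in Theorem 1.

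# Supplemental Appendix

## A Projections without Exogeneity

In Sections A, B and C.1, $N\to\infty$ is nonrandom and $k\le N$. The space $\mathcal G$ is built from the polynomials of degree at most $k$ and a function $K$ satisfying Assumption 1(ii).

**Assumption 2.**

(i) $u_0<\dots<u_N$ are the order statistics of a random sample from a continuous density on $[-1,1]$ that converges uniformly to $1/2$.

(ii) $\epsilon_1,\dots,\epsilon_N$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. Their dependence on $u_0,\dots,u_N$ is unrestricted.

(iii) The nonrandom functions $a_N:[0,1]\to\mathbb R$ are uniformly Lipschitz and converge uniformly to $a_\infty$.

Define vectors $a$ and $\xi$ by $a_i=a_N(i/N)$ and $\xi_i=a_i\epsilon_i$. Let $\omega(t)=1/\sqrt{t(1-t)}$.

**Theorem 4 (Trace Formula).** *Suppose Assumption 2 holds and $k\to\infty$.*

*(i) If $k/N\to0$, then $\|\Pi\xi\|^2/k\to_{\mathbb P}\pi^{-1}\int_0^1a_\infty(t)^2\omega(t)\,dt$.*

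*(ii) If $k/N\to1$, then $\|\xi-\Pi\xi\|^2=o_{\mathbb P}(N)$.*

*(iii) In all cases, $\|a-\Pi a\|^2=o_{\mathbb P}(N)$ and $\langle a-\Pi a,\epsilon\rangle=o_{\mathbb P}(\sqrt N+k)$.*

The arcsine limit is classical for projections defined by a fixed regular measure on an interval (see Simon, 2008). To prove part (i), we show that near rank $tN$, the projection $\Pi$ acts like a nonrandom low-pass filter with cutoff $\omega(t)k/N$. The passage to entire functions of exponential type follows an idea of Lubinsky (2008). Part (ii) is an instance of the saturation of discrete polynomials studied by Rakhmanov (1996).

**Notation.** Vectors are extended by zero to $\mathbb Z$, and $\Pi$ acts on $\ell^2(\mathbb Z)$, whose norm is $\|\cdot\|$. Put $\rho=N/k$, $K_j=K(u_j)$, and
$$|y|_\nu=\Big(\frac1N\sum_i|y_i|^\nu\Big)^{1/\nu},\qquad(\nabla_\ell y)_i=y_{i+\ell}-y_i,\qquad(\mathsf A_\ell y)_i=\frac1\ell\sum_{j=0}^{\ell-1}y_{i+j}.$$
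Let $\mathrm{TV}(y)=\sum_i|y_{i+1}-y_i|$, so that $|\nabla_\ell y|_1\le\ell\,\mathrm{TV}(y)/N$. Write $[y]_t$ for $y$ clipped to $[-t,t]$. Constants $c,C$ do not depend on $N$ or $k$, and $N$ is taken large.

Set $u_j=-\cos\vartheta_j$ with $\vartheta_j\in(0,\pi)$. Polynomials in $u$ of degree at most $k$ correspond to the space $\mathcal T_k$ of real even trigonometric polynomials of degree at most $k$. Every $G\in\mathcal G$ satisfies
$$G_{j+1}-G_j=K_j\,g(\vartheta_j)/\rho,\qquad0\le j\le N,\tag{1}$$
for some $g\in\mathcal T_k$. Hence $G$ consists of at most $k+1$ monotone pieces.

If $v\perp\mathcal G$, choose $w_0,\dots,w_N$ with $v_i=w_i-w_{i-1}$ for $1\le i\le N$ and $\sum_jK_jw_j=0$. Every $g\in\mathcal T_k$ differs by a constant from one with $\sum_jK_jg(\vartheta_j)=0$, and the latter defines a member of $\mathcal G$. Summation by parts therefore gives
$$\sum_{j=0}^NK_jw_j\,g(\vartheta_j)=0\qquad\text{for all }g\in\mathcal T_k.\tag{2}$$
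Since $\min_jw_j\le0\le\max_jw_j$, we also have $\max_j|w_j|\le\sqrt N\|v\|$.

Write $u_j=q(U_j)$, where $q$ is the quantile function, so that $\dot q\to2$ uniformly. On an enlarged space, $U_j=(E_0+\dots+E_j)/S$, where $E_0,\dots,E_{N+1}$ are independent standard exponentials with sum $S$.

## B Preliminary Lemmas

The first lemma is deterministic. The derivative bound in its proof is a crude form of Bernstein's inequality on general sets (see Kalmykov, Nagy and Totik, 2021).

**Lemma 2 (Growth off an Exceptional Set).** *Let $g\in\mathcal T_k$ and $L>0$. Let $B_L=\{|g|>L\}$, a subset of the circle with Lebesgue measure $|B_L|$.*

*(i) There is a function $\Lambda_L\ge0$ on $B_L^c$, with $\int_{B_L^c}\Lambda_L\le k|B_L|$, such that*
$$|g(x+z)|\le L\exp\{(k+3\Lambda_L(x))|z|\}\qquad\text{for }x\notin B_L,\ z\in\mathbb C.$$

*(ii) For some $L'\in[L,2L]$, the set $B_{L'}$ has at most $8ek|B_L|$ components.*

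**Proof.** For (i), assume $L=1$ and $g\not\equiv0$. If $g$ has exact degree $d\le k$, factorization gives
$$|g(x+\mathrm iy)|^2=c\prod_{l=1}^{2d}\big[\cosh(y-y_l)-\cos(x-x_l)\big]$$
for some real $x_l,y_l$. Let $\mathsf P_y$ be convolution on $\mathbb R$ with the Poisson kernel $y/(\pi(t^2+y^2))$. It maps $\log[\cosh b-\cos x]$ to $\log[\cosh(|b|+y)-\cos x]-y$. With $\psi=\log^+|g|$, it follows that
$$\log|g(x+\mathrm iy')|\le ky+\mathsf P_y\psi(x)\qquad\text{for }|y'|\le y.\tag{3}$$
In particular, $\psi-\mathsf P_y\psi\le ky$ on $B_1$. This difference integrates to zero over the circle, and $\psi=0$ off $B_1$. Hence $\int_{B_1^c}\mathsf P_y\psi\le ky|B_1|$.

As $y\downarrow0$, the function $\mathsf P_y\psi/y$ increases to a limit $\Lambda_1$. Monotone convergence gives the integral bound. If $|x'|\le y$, comparing kernels gives $\mathsf P_y\psi(x+x')\le3\mathsf P_y\psi(x)\le3y\Lambda_1(x)$. Now apply (3) with $y=|z|$.

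For (ii), part (i) and Cauchy's estimate give $|\dot g|\le2eL(k+3\Lambda_{2L})$ off $B_{2L}$. By the change of variables formula,
$$\int_L^{2L}\#\{x:|g(x)|=t\}\,dt=\int_{B_L\setminus B_{2L}}|\dot g|\le8eLk|B_L|.$$
So some level $L'$ is attained at most $8ek|B_L|$ times. This bounds the number of components of $B_{L'}$, unless $B_{L'}$ is the whole circle, in which case the claim is trivial. ∎

For the rest of this section, Assumption 2 holds, $k\to\infty$ and $\rho\to\infty$. Given $\delta_N\to0$, call an index $i$ *regular* if
$$|S(U_j-U_i)-(j-i)|\le\delta_N(\rho+|j-i|)\qquad\text{for all }0\le j\le N.$$
Let $\mathcal E$ be the event that at most $\delta_NN$ indices are not regular, that $\sum_jE_j^2\le3N$, and that $|S/N-1|+\max_j|U_j-j/N|\le\delta_N$.

By the strong law and $\rho\to\infty$, the supremum over $j$ of $|S(U_j-U_i)-(j-i)|/(\rho+|j-i|)$ tends to zero in probability, uniformly in $i$. Markov's inequality and the law of large numbers then give $\mathbb P[\mathcal E]\to1$ if $\delta_N\to0$ slowly enough. We fix such a sequence.

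**Lemma 3 (Discrete Bernstein Inequality).** *There is $\kappa\in(0,1)$ such that the following hold on $\mathcal E$, for all $G\in\mathcal G$ with $|G|_2\le1$ and $g$ as in (1).*

*(i) $|B_L|\le C(L^{-\kappa}+\rho^{-\kappa})$ for $L\ge1$.*

*(ii) $|\nabla_\ell G|_1\le C(\ell/\rho)^{1/(2-\kappa)}$ for $1\le\ell\le\rho$.*

**Proof.** *Part (i).* Piecewise monotonicity gives $\mathrm{TV}([G]_t)\le4kt$. At most $2N/t^2$ indices $j$ have $\max(|G_j|,|G_{j+1}|)>t$. Any other index with $K_j|g(\vartheta_j)|>t^3$ contributes more than $t^3/\rho$ to $\mathrm{TV}([G]_t)$. Hence
$$\#\{j:K_j|g(\vartheta_j)|>t^3\}\le6N/t^2.$$

On the interval where $1-u^2\ge L^{-1/(2\alpha)}$, we have $K\ge cL^{-1/2}$. The part of this interval where $|g|>L$ therefore contains at most $CNL^{-1/3}$ sample points. It has at most $k+1$ components, so it is covered by $CN(L^{-1/3}+\rho^{-1})$ spacings. By Cauchy–Schwarz and $\sum E_j^2\le3N$, its length is at most $C(L^{-1/3}+\rho^{-1})^{1/2}$.

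The rest of $[-1,1]$ has length at most $2L^{-1/(2\alpha)}$. A subset of $[-1,1]$ of length $\lambda$ has angular measure at most $C\sqrt\lambda$. This proves (i) with $\kappa=\min\{1/12,1/(4\alpha)\}$.

*Part (ii).* Write $G=[G]_1+\sum_{t=1,2,4,\dots}H_t$, where $H_t=[G]_{2t}-[G]_t$. Each $H_t$ is a nondecreasing 1-Lipschitz function of $G$, is bounded by $t$, and has at most $N/t^2$ nonzero entries. We claim that
$$\mathrm{TV}(H_t)\le Ckt^{1-\kappa}.$$
For $t>\rho$ this follows from $\mathrm{TV}(H_t)\le2N/t\le2k$.

For $t\le\rho$, part (i) and Lemma 2(ii) give a level $t'\in[t,2t]$ such that $B_{t'}$ has at most $Ckt^{-\kappa}$ components. Along each component $G$ is monotone, so $H_t$ varies by at most $2t$. Every other step of $H_t$ is at most $Ct/\rho$, and at most $2N/t^2$ steps are nonzero. These contribute at most $Ck/t$, which proves the claim.

With $\delta=\ell/\rho$ and $|H_t|_1\le1/t$, we conclude that
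$$|\nabla_\ell G|_1\le4\delta+C\sum_{t=1,2,4,\dots}\min\{\delta t^{1-\kappa},t^{-1}\}\le C\delta^{1/(2-\kappa)}.\qquad∎$$

What matters is that the exponent in (ii) exceeds $1/2$. For $s>1/2$, define the nonrandom class
$$\mathcal H_s=\{H\in\mathbb R^N:\ |H|_2\le1,\ \ |\nabla_\ell H|_1\le(\ell/\rho)^s\text{ for }1\le\ell\le\rho\}.$$

**Lemma 4 (High Frequencies).** *For $s>1/2$ there is $\eta>0$ such that, for every power of two $\ell\le\rho$,*
$$\mathbb E\sup_{H\in\mathcal H_s}\langle H,\xi-\mathsf A_\ell\xi\rangle\le C(\ell/\rho)^\eta\sqrt{Nk}.$$
*Consequently, $\mathbb E\sup_{H\in\mathcal H_s}\langle H,\xi\rangle\le C\sqrt{Nk}$.*

**Proof.** Choose $\nu>2$ with $\eta=s(1-2/\nu)-1/2>0$. Interpolation between $|\cdot|_1$ and $|\cdot|_2$ gives $|\nabla_jH|_{\nu/(\nu-1)}\le C(j/\rho)^{1/2+\eta}$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\mathsf A_j\xi|_\nu\le Cj^{-1/2}$.

Since $\mathsf A_{2j}-\mathsf A_j=\nabla_j\mathsf A_j/2$, summation by parts and Hölder's inequality bound the first expectation by
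$$CN\sum_{j=1,2,4,\dots,\ell/2}(j/\rho)^{1/2+\eta}j^{-1/2}\le C(\ell/\rho)^\eta\sqrt{Nk}.$$
For the second, take $\ell\in(\rho/2,\rho]$ and use $\mathbb E\|\mathsf A_\ell\xi\|^2\le CN/\ell$. ∎

Let $m\in C_c^\infty(\mathbb R)$ be real and even, and let $\phi$ be the Schwartz function with Fourier transform $m$. Define
$$(m_\rho y)_i=\rho^{-1}\sum_j\phi((j-i)/\rho)\,y_j.$$
For large $\rho$, this is the symmetric filter with transfer function $m(\rho\,\cdot)$ on $[-\pi,\pi]$. For an interval $I$, let $\mathbb 1_I$ retain the coordinates with $i/N\in I$.

**Lemma 5 (Local Spectrum).** *Let $I\subset(0,1)$ be a compact interval. Suppose either*

*(a) $\mathcal Y=\mathcal G$ and $\operatorname{supp}m\subset\{|z|>\max_I\omega\}$, or*

*(b) $\mathcal Y=\mathcal G^\perp$ and $\operatorname{supp}m\subset\{|z|<\min_I\omega\}$.*

*Then $\sup\{|\mathbb 1_Im_\rho y|_{4/3}:y\in\mathcal Y,\ |y|_2\le1\}\to0$, uniformly on $\mathcal E$.*

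**Proof.** Suppose not. The norms $|m_\rho y|_2$ are bounded. So there is $\varepsilon>0$ and, along a subsequence, outcomes in $\mathcal E$ and admissible $y$ such that $|(m_\rho y)_i|>\varepsilon$ for at least $\varepsilon N$ indices with $i/N\in I$.

Given $i$, put $s_j=(j-i)/\rho$ and $z_j=k(\vartheta_j-\vartheta_i)$. The average over $1\le i\le N$ of $\rho^{-1}\sum_jy_j^2/(1+s_j^2)$ is bounded. Hence at least $\varepsilon N/2$ of the indices above are regular and satisfy
$$\rho^{-1}\sum_jy_j^2/(1+s_j^2)\le C/\varepsilon.\tag{4}$$
Select one such $i$ for each $N$. In case (a) we restrict the choice further below.

Pass to a subsequence along which $i/N\to t\in I$ and the step functions $y^N(s)=y_{i+\lceil\rho s\rceil}$ converge weakly to some $y^\infty$ in $L^2(ds/(1+s^2))$. Then
$$\Big|\int\phi\,y^\infty\Big|\ge\varepsilon.\tag{5}$$
The derivative of $\arccos(-q(\cdot))$ is at least one, and it converges to $\omega$ locally uniformly on $(0,1)$. Regularity therefore gives
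$$|z_j|\ge|s_j|/2-1\ \text{ for all }j,\qquad z_j=\omega(t)s_j+o(1)\ \text{ uniformly for bounded }s_j.\tag{6}$$
Also $K_j\to K_*=K(2t-1)>0$ uniformly for bounded $s_j$.

*Case (a).* Choose $\sigma>0$ such that $m$ vanishes on a neighborhood of $\{|z|\le(1+3\sigma)\max_I\omega\}$. Let $g$ correspond to $y$, and let $D=B_L\cup\{\Lambda_L>\sigma k\}$. Lemmas 2 and 3 give $|D|\le C(1+1/\sigma)(L^{-\kappa}+\rho^{-\kappa})$.

The first part of (6) holds for every regular index. Hence any point lies within $1/k$ of at most $C\rho$ regular $\vartheta_i$. It follows that at most $CN|D|$ regular indices have $[\vartheta_i-1/k,\vartheta_i+1/k]\subset D$. For a large fixed $L$, we may therefore select $i$ outside this set. Lemma 2(i) then gives
$$|g(\vartheta_i+z/k)|\le L\exp\{(1+3\sigma)(|z|+1)\},\qquad z\in\mathbb C.$$

By Montel's theorem, a subsequence of these functions converges locally uniformly to an entire function $g_\infty$ of exponential type at most $1+3\sigma$. By (1) and (6),
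$$y^N(s)-y^N(0)\to K_*\int_0^sg_\infty(\omega(t)s')\,ds'$$
locally uniformly. So $y^\infty$ is the restriction of an entire function of type at most $(1+3\sigma)\omega(t)$.

The function $(y^\infty(s)-y^\infty(0))/s$ obeys the same bound on its type and lies in $L^2(\mathbb R)$. By the Paley–Wiener theorem its spectrum, and hence that of $y^\infty$, lies in $\{|z|\le(1+3\sigma)\omega(t)\}$. Thus $\int\phi\,y^\infty=0$, contradicting (5).

*Case (b).* Let $w$ correspond to $v=y$ as in (2), and set $\bar w_j=(w_j-w_i)/\rho=\int_0^{s_j}y^N$. By (4), $|\bar w_j|\le C_\varepsilon(1+|s_j|)^{3/2}$. The primitives $\int_0^sy^N$ converge locally uniformly to $\bar w(s)=\int_0^sy^\infty$.

For a real Schwartz function $\chi$ with spectrum in $[-1,1]$, define
$$g_\chi(\vartheta)=\sum_\pm\sum_{l\in\mathbb Z}\chi\big(k(\pm\vartheta-\vartheta_i+2\pi l)\big).$$
Poisson summation shows that $g_\chi\in\mathcal T_k$. Since $\vartheta_i$ stays away from $0$ and $\pi$, we have $g_\chi(\vartheta_j)=\chi(z_j)+O(k^{-3})$ uniformly in $j$.

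Insert $g_\chi$ in (2) and divide by $K_*\rho^2$. By (6), the bound $|s_j|\le k$ and dominated convergence,
$$\frac{w_i}\rho\Big(\int\chi(\omega(t)s)\,ds+o(1)\Big)+\int\bar w(s)\chi(\omega(t)s)\,ds=o(1).$$
A choice of $\chi$ with nonzero integral shows that $w_i/\rho$ is bounded. The choice $\chi(\omega(t)s)=\dot\phi(s)$ is allowed by the support condition, and it has integral zero. It gives $\int\bar w\,\dot\phi=0$. Integration by parts contradicts (5). ∎

## C Proofs

### C.1 Proof of Theorem 4

**Part (i).** Fix a small $\delta>0$, and let $\ell$ be the power of two in $(\delta\rho/2,\delta\rho]$. Partition $[\delta^{3/2},1-\delta^{3/2}]$ into finitely many intervals $I$. For each one, take $[0,1]$-valued functions $m^{I+}$ and $m^{I-}$ satisfying the support conditions (a) and (b) of Lemma 5, respectively, on the closure of $I$. Put
$$Y^I=\mathsf A_\ell\mathbb 1_I\xi,\qquad\xi^{\rm lo}=\sum_Im^{I-}_\rho Y^I.$$
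Then $\Pi\xi-\xi^{\rm lo}$ is the sum of four terms:
$$\begin{aligned}
\mathrm{(I)}&=\Pi(\xi-\mathsf A_\ell\xi),&\mathrm{(II)}&=\Pi\mathsf A_\ell\Big(\xi-\sum_I\mathbb 1_I\xi\Big),\\
\mathrm{(III)}&=\Pi\sum_I(1-m^{I-}_\rho-m^{I+}_\rho)Y^I,\qquad&\mathrm{(IV)}&=\sum_I\big[\Pi m^{I+}_\rho Y^I-(1-\Pi)m^{I-}_\rho Y^I\big].
\end{aligned}$$

Note that $\|\Pi y\|=N^{-1/2}\sup\{\langle G,y\rangle:G\in\mathcal G,\ |G|_2\le1\}$. Lemmas 3 and 4 therefore give $\mathbb E[\mathbb 1_{\mathcal E}\|\mathrm{(I)}\|]\le C\delta^\eta\sqrt k$. Dropping $\Pi$ gives $\mathbb E\|\mathrm{(II)}\|^2\le C\delta^{3/2}N/\ell\le C\delta^{1/2}k$.

At frequency $z/\rho\in[-\pi,\pi]$, the transfer function of $\mathsf A_\ell$ has modulus at most $\min\{1,2\pi/(\delta|z|)\}$, and it differs from one by at most $\delta|z|$. Dropping $\Pi$ and using independence and Parseval's identity, we get
$$\mathbb E\|\mathrm{(III)}\|^2\le Ck\sum_I|I|\int(1-m^{I-}-m^{I+})^2\min\{1,(\delta z)^{-2}\}\,dz.$$
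This is at most $\delta k$ once the partition is fine enough and the $m^{I\pm}$ approximate the indicators of their allowed ranges closely enough. These choices depend on $\delta$ but not on $N$.

The conditions of Lemma 5 remain true on a slightly larger interval, which eventually contains the support of $Y^I$. By that lemma and Hölder's inequality, each term of (IV) has norm $o_{\mathbb P}(1)\sqrt N|Y^I|_4$. Since $|Y^I|_4=O_{\mathbb P}(\ell^{-1/2})$, we get $\|\mathrm{(IV)}\|=o_{\mathbb P}(\sqrt k)$.

It remains to evaluate $\|\xi^{\rm lo}\|^2$. On the support of $m^{I-}$ we have $\delta|z|\le2\delta^{1/4}$. Parseval's identity gives
$$\frac{\mathbb E\|\xi^{\rm lo}\|^2}k=\big(1+O(\delta^{1/4})\big)\sum_I\Big(\int_Ia_\infty^2\Big)\frac1{2\pi}\int(m^{I-})^2+o(1).$$
Refining the choices if necessary, this is eventually within $C\delta^{1/4}$ of $\pi^{-1}\int a_\infty^2\omega$. Finally, $\|\xi^{\rm lo}\|^2$ is a quadratic form in $\epsilon$ whose matrix is nonrandom and positive semidefinite, with norm $O(1)$ and trace $O(k)$. Its variance is therefore $O(k)$. Let $N\to\infty$ and then $\delta\to0$.

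**Part (ii).** For $\delta\in[0,1)$, define
$$\Phi_\delta(u)=\frac12\int_{\delta<|t|<1}\log|u-t|\,dt,\qquad\hat\Phi_j=\frac1N\sum_{l\ne j,\ |u_l|>\delta}\log|u_j-u_l|.$$
The function $\Phi_0$ is even, with derivative $\frac12\log\frac{1+u}{1-u}$, and $\Phi_\delta\to\Phi_0$ uniformly as $\delta\to0$. Given $\varepsilon\in(0,1)$, we can thus choose $\delta\in(0,\varepsilon)$ and $c>0$ with
$$\min_{|u|\ge\varepsilon}\Phi_\delta\ge\max_{|u|\le\delta}\Phi_\delta+2c.$$
Conditioning on one unordered observation, a fourth moment bound and a union bound give $\max_j|\hat\Phi_j-\Phi_\delta(u_j)|\to_{\mathbb P}0$.

Let $v=\xi-\Pi\xi$. The following statements hold with probability approaching one, simultaneously in $j$. The polynomial $\prod_{l\ne j,\,|u_l|>\delta}(u-u_l)$ has degree at most $(1-\delta/2)N\le k$. Also $1-|u_j|\ge N^{-2}$, so $1/K_j\le CN^{2\alpha}$. Inserting this polynomial in (2) gives, for $|u_j|\ge\varepsilon$,
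$$|w_j|\le\frac{CN^{2\alpha}}{\varepsilon-\delta}\sum_{|u_i|\le\delta}|w_i|\,e^{N(\hat\Phi_i-\hat\Phi_j)}\le e^{-cN/2}\|v\|.$$
Thus $|v_i|\le2e^{-cN/2}\|v\|$ whenever $|i/N-1/2|>\varepsilon$. From $\|v\|^2=\langle v,\xi\rangle$ we obtain
$$\|v\|\le\Big(\sum_{|i/N-1/2|\le\varepsilon}\xi_i^2\Big)^{1/2}+o_{\mathbb P}(1).$$
The sum has mean at most $C\varepsilon N$, and $\varepsilon$ is arbitrary.

**Part (iii).** Let $v=a-\Pi a$, with $w$ as in (2). Divide $[0,\pi]$ into $\lceil\min(k,N^{4/5})^{3/5}\rceil$ cells of equal length $\tau$. Then $N\tau^2\ge cN^{1/25}$ and $k\tau\ge c\tau^{-2/3}$. By Chernoff's bound, with probability approaching one:

- every cell contains at most $CN\tau$ of the $\vartheta_j$;
- the two end cells contain at most $CN\tau^2$ of them;
- the middle third of every cell contains at least $cN\tau^2$ of them.

Take an even Schwartz probability density $\chi$ with spectrum in $[-1,1]$. For a given cell, convolve $k\chi(k\,\cdot)$ with the even periodic extension of the indicator of its middle half. The result is a nonnegative $g\in\mathcal T_k$. It is at least $1/2$ on the middle third, where $K_j\ge c\tau^{2\alpha}$. By rapid decay of $\chi$, it is at most $C\tau^{2\alpha+3}$ on the part of $[0,\pi]$ outside the cell.

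By (2), either $w$ changes sign in the cell, or its smallest modulus there is at most $C\tau\max_j|w_j|$. In both cases, every $j$ in the cell satisfies
$$|w_j|\le\sum_{i\text{ in the cell}}|v_i|+C\tau\sqrt N\|v\|.$$
Summation by parts, the cell counts and Cauchy–Schwarz now yield
$$\|v\|^2=\langle a,v\rangle\le C\Big(|w_0|+|w_N|+\frac1N\sum_j|w_j|\Big)\le C\tau\sqrt N\|v\|.$$
So $|v|_2\le C\tau$, which proves the first claim. If $k>N^{4/5}$, it also gives $\langle v,\epsilon\rangle=O_{\mathbb P}(N^{13/25})=o_{\mathbb P}(k)$.

Now let $k\le N^{4/5}$, so that $\tau\asymp k^{-3/5}$. Since $\Pi a$ has at most $k+1$ monotone pieces, $\mathrm{TV}([v]_t)\le4kt+2\,\mathrm{TV}(a)\le Ckt$ for $t\ge\tau$. Also $|v-[v]_t|_1\le C\tau^2/t$. For $\ell\le\rho$, taking $t=\tau(\rho/\ell)^{1/2}$ gives
$$|\nabla_\ell v|_1\le C\tau(\ell/\rho)^{1/2}.$$
Lemma 3 and the Lipschitz property give $|\nabla_\ell v|_1\le C(\ell/\rho)^{1/(2-\kappa)}$ as well. The geometric mean of these bounds, with weights $9/10$ and $1/10$, shows that $v\in C\tau^{9/10}\mathcal H_s$ for some $s>1/2$. Lemma 4, applied to $\epsilon$, gives
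$$\langle v,\epsilon\rangle=O_{\mathbb P}(\tau^{9/10}\sqrt{Nk})=O_{\mathbb P}(k^{-1/25}\sqrt N).\qquad∎$$

### C.2 Proof of Lemma 1

Use the subscript $*$ for the non-intercept rows. For the observation at $u_j$, let $d_j$ be those rows of $\hat\Gamma^{-1}K(u_j)R(u_j)/(nh)$. Then $\sum_jd_j=0$, and $\sum_jd_jR_*(u_j)'$ is the identity.

Let $Z$ have rows $Z_i'=\sum_{j\ge i}d_j'$ for $1\le i\le N$. Its columns are linearly independent and lie in $\mathcal G$. They form a basis, since $\dim\mathcal G=\dim R-1$. Summation by parts gives $\hat\theta_*=Z'\iota/n$ and $Z'Xb/n=(b',0')'$ for every $b$.

The vector $(\hat\Gamma^{-1}\hat\psi)_*$ equals $Z_i-\hat\theta_*$ for the observation at $u_i$, $i\ge1$. It equals $-\hat\theta_*$ for every other observation. Therefore
$$\hat\Omega_{**}=n^{-2}\big(Z'Z-Z'\iota\iota'Z/n\big).$$
The estimator $\hat\beta$ minimizes the $\hat\Omega_{**}^{-1}$-norm of $\hat\theta_*-(b',0')'=Z'(\iota-Xb)/n$. By the Sherman–Morrison formula, it minimizes $(\iota-Xb)'\tilde\Pi(\iota-Xb)$, and $\hat V=(X'\tilde\Pi X)^{-1}$, where
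$$\tilde\Pi=\Pi+\frac{\Pi\iota\iota'\Pi}{n-\iota'\Pi\iota}.$$
The bounds on $\hat V$ follow from $\Pi\le\tilde\Pi\le\Pi/(1-N/n)$. At $b=c(X'\Pi X)^{-1}X'\Pi\iota$,
$$X'\tilde\Pi(\iota-Xb)=X'\Pi\iota\;\frac{n-c(n-J)}{n-\iota'\Pi\iota},$$
which vanishes for $c=1/(1-J/n)$. ∎

### C.3 Proof of Theorem 1

Let $\bar N=n\mathbb P[|x_1-\mathsf x|\le h]\sim nh|\mathcal U|f(\mathsf x)$. Given $N$, the $u_j$ are order statistics from the density proportional to $f(\mathsf x+hu)$ on $\mathcal U$. An affine map of $\mathcal U$ onto $[-1,1]$ preserves polynomials and Assumption 1(ii), and it yields Assumption 2(i). Theorem 4 thus applies conditionally on $N$. Its conclusions hold unconditionally by a subsequence argument and bounded convergence.

Let $q$ be the quantile function on $\mathcal U$, with affine limit $q_\infty$. Define $U_j,E_j,S$ as in Section A. Put $E=(E_1,\dots,E_N)'$, $\epsilon=E-\iota$, and $\lambda=\bar N/S=1+O_{\mathbb P}(N^{-1/2})$. Set
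$$a_N(t)=\frac{\dot P(q(t))}{f(\mathsf x+hq(t))},\qquad a_\infty(t)=\frac{\dot P(q_\infty(t))}{f(\mathsf x)},\qquad\Psi=\int_0^1a_\infty a_\infty'\,dt=\frac M{|\mathcal U|f(\mathsf x)^2}.$$
Then $a_N\to a_\infty$ in $C^1$, and $a_N(t)'\beta=1+O(h^p)$ uniformly in $t$. Now $a$ and $\xi$ are $N\times p$ matrices, and Theorem 4 applies to each column.

A change of variables gives $X_i=\bar N\int_{U_{i-1}}^{U_i}a_N(t)\,dt$. Since $U_i-U_{i-1}=E_i/S$ and $\max_i|U_i-i/N|=O_{\mathbb P}(N^{-1/2})$, the residual $r=\iota-X\beta$ satisfies
$$\|X-a-\xi\|=O_{\mathbb P}(1),\quad\|r-(\iota-\lambda E)\|=O_{\mathbb P}(\sqrt Nh^p),\quad\|r+\epsilon\|=O_{\mathbb P}(1+\sqrt Nh^p).$$
Theorem 4 gives
$$\|\Pi\xi\|+\|\Pi\epsilon\|=O_{\mathbb P}(\sqrt k),\quad\|a-\Pi a\|=o_{\mathbb P}(\sqrt N),\quad(a-\Pi a)'\epsilon=o_{\mathbb P}(\sqrt N+k).\tag{7}$$
Write $X'\Pi r=a'r-(a-\Pi a)'r+\xi'\Pi r+(X-a-\xi)'\Pi r$, and note that $a'\Pi\xi=a'\xi+o_{\mathbb P}(N)=o_{\mathbb P}(N)$. Cauchy–Schwarz then gives
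$$\begin{aligned}X'\Pi r&=a'(\iota-\lambda E)-\xi'\Pi\epsilon+o_{\mathbb P}(\sqrt N+k)+O_{\mathbb P}(Nh^p),\\X'\Pi X&=N\Psi+\xi'\Pi\xi+o_{\mathbb P}(N).\end{aligned}\tag{8}$$

Let $\bar a=N^{-1}\sum_ia_i$. Since $S-\bar N=N-\bar N+\sum_i\epsilon_i+O_{\mathbb P}(1)$,
$$a'(\iota-\lambda E)=\bar a\,(N-\bar N)-\sum_i(a_i-\bar a)\epsilon_i+O_{\mathbb P}(1).$$
The count $N+1$ is binomial with diverging mean and vanishing success probability, and the $\epsilon_i$ are i.i.d. given $N$. The binomial central limit theorem and the conditional Lindeberg theorem give $N^{-1/2}a'(\iota-\lambda E)\rightsquigarrow\mathcal N(0,\Psi)$.

Theorem 4(i) and polarization give
$$\xi'\Pi\epsilon/k\to_{\mathbb P}f(\mathsf x)^{-1}\int\dot P\,d\mu,\qquad\xi'\Pi\xi=o_{\mathbb P}(N).$$
Also $N\Psi/(nh)\to_{\mathbb P}M/f(\mathsf x)$. Finally, $J/n\le\|\Pi r\|^2/n=O_{\mathbb P}(k/n+h^{2p+1})$, which is absorbed in the remainders. Lemma 1 and (8) now give the expansion and the limit of $nh\hat V$.

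For the sign, observe that $e_0'M^{-1}\dot P(u)$ is the reproducing kernel at $0$ of the polynomials of degree below $p$ in $L^2(\mathcal U)$. Put $c_j=4^{-j}\binom{2j}j$. The Legendre polynomial of degree $2j$ equals $(-1)^jc_j$ at the midpoint and $1$ at the endpoints, and its arcsine mean is $c_j^2$. Odd degrees have mean zero. Hence
$$e_0'\mathsf b=\frac12\sum_{2j<p}(-1)^j(4j+1)c_j^3\quad\text{(interior)},\qquad e_0'\mathsf b=\sum_{2j<p}(4j+1)c_j^2\quad\text{(boundary)}.$$
Both are positive, because $(4j+1)c_j^3$ is strictly decreasing. ∎

### C.4 Proof of Theorem 2

The first bound in (7) is now trivial, and the others follow from Theorem 4(iii). So (8) holds. Let $\Xi=\xi'\Pi\xi/N$, and note that $0\le\Xi\le\xi'\xi/N\to_{\mathbb P}\Psi$. Since $\|\epsilon-\xi\beta\|=o_{\mathbb P}(\sqrt N)$ and $J/n\le N/n\to_{\mathbb P}0$,
$$\beta-\hat\beta=(\Psi+\Xi)^{-1}\Xi\beta+o_{\mathbb P}(1).$$
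If $\gamma=1$, Theorem 4(ii) gives $\Xi\to_{\mathbb P}\Psi$, which proves part (ii).

For part (i), $\beta\to f(\mathsf x)e_0$ implies $\beta'\Psi\hat\beta=\bar f/f(\mathsf x)+o_{\mathbb P}(1)$ and $\beta'\Psi\beta\to1$. When $\Xi\le2\Psi$, simultaneous diagonalization gives $\Psi(\Psi+\Xi)^{-1}\Xi\ge\Xi/3$. Therefore
$$1-\frac{\bar f}{f(\mathsf x)}\ge\frac{\epsilon'\Pi\epsilon}{3N}+o_{\mathbb P}(1).$$
The spaces $\mathcal G$ increase with the degree. By Theorem 4(i), $\mathbb P[\epsilon'\Pi\epsilon\ge k'/2]\to1$ for every sequence $k'\to\infty$ with $k'/N\to0$. Because $k'/N$ may vanish arbitrarily slowly,
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathbb P[\epsilon'\Pi\epsilon\ge\varepsilon N]=1.\qquad∎$$

### C.5 Proof of Theorem 3

For $N\ge p+2$, the matrix $\hat\Gamma$ is invertible. The indicators free the increments at $j=0$ and $j=N$. Hence $\mathcal G$ is the column space of the matrix $Z$ with rows
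$$Z_i'=\Big(1,\ \frac1N\sum_{1\le j<i}(1,u_j,\dots,u_j^p)\Big).$$
Uniformly in $i$, we have $Z_i=z(i/N)+o_{\mathbb P}(1)$ and, for $1\le i<N$, $N(Z_{i+1}-Z_i)=\dot z(i/N)+o_{\mathbb P}(1)$. Here $z$ is a basis of the polynomials of degree at most $p+1$ on $[0,1]$. Thus $Z'Z/N$ has a nonsingular limit.

The columns of $Z$ have bounded total variation. By Kolmogorov's inequality, the maximal partial sums of $\xi$ and $\epsilon$ are $O_{\mathbb P}(\sqrt N)$. Summation by parts gives $\|Z'\xi\|+\|Z'\epsilon\|=O_{\mathbb P}(\sqrt N)$, and so $\|\Pi\xi\|+\|\Pi\epsilon\|=O_{\mathbb P}(1)$.

Each component of $a_\infty$ lies in the span of $z$, and $a_N\to a_\infty$ in $C^1$. Each column of $a-\Pi a$ therefore has supremum norm and total variation $o_{\mathbb P}(1)$. Summation by parts again gives $(a-\Pi a)'\epsilon=o_{\mathbb P}(\sqrt N)$.

So (7) and (8) hold with $k$ replaced by $1$. Now $\xi'\Pi\epsilon$ and $\xi'\Pi\xi$ are $O_{\mathbb P}(1)$, and $J/n=O_{\mathbb P}(1/n+h^{2p+1})$. Lemma 1 and the central limit theorem in Section C.3 give both conclusions. ∎
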